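# Randomized Response with Dependent Flips: Optimality, Estimation, and Inference at a Fixed Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized response (RR) mechanism is usually identified with its $2\times2$ design matrix. That matrix fixes only the marginal law of each released label, and label differential privacy (LabelDP) does not require independent flips. We ask how much information about a binary response model a private release with a prescribed design matrix can carry. Under $\varepsilon$-LabelDP we determine the asymptotically optimal Fisher information on the whole feasible region. Every interior matrix supports the full non-private information, while the matrix that is optimal for independent flips becomes the worst one. The transition occurs at distance $n^{-1/2}$ from the boundary, and at $\delta\asymp n^{-1/2}$ for the symmetric $(\varepsilon,\delta)$ design. Inside these critical windows we find the exact local minimax constant for estimating a prevalence, by showing that quadrants solve a Gaussian extremal problem over increasing sets. We also give a model-free mechanism whose released labels yield confidence intervals of non-private asymptotic length.

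## 1. Introduction

**Motivation.** Zhang et al. (2025) choose an RR design matrix by maximizing the trace of the Fisher information of a binary response model over a LabelDP feasible region. Under $\varepsilon$-LabelDP, their optimum is the corner $P_\varepsilon$, which flips each label with probability $1/(1+e^\varepsilon)$. Their privacy definition concerns the whole dataset, whereas their design matrix describes one record. Independence of the flips enters only through their likelihood.

A curator who holds the labels could give every individual exactly the advertised flip probabilities and still coordinate the flips. *How much information can such a release carry, and which design matrix is then best?*

**Literature review.** Three lines of work are closest to this question.

*Optimal RR.* The mechanism of Warner (1965) is optimal for binary data under local privacy (Kairouz et al., 2016). Holohan et al. (2017) and Zhang et al. (2025) optimize the design matrix for prevalence estimation and regression, respectively, with independent flips. Wang et al. (2016) show that RR minimizes expected Hamming distortion on uniform data, even among centrally private mechanisms. They do not consider the statistical information in nearly optimal mechanisms.

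*Dependent randomization.* Zheng et al. (2025) correlate flips within secret pairs while keeping the RR marginals. They observe that their privacy constraint removes this correlation at $P_\varepsilon$. Their analysis concerns one parametric family and the privacy of a single report in the presence of colluders. Ghazi et al. (2021) and Esfandiari et al. (2022) adapt label randomization to privately learned information, without prescribing the marginals.

*Central and local efficiency.* Centrally private estimators can attain the non-private asymptotic variance (Smith, 2011). A gain is therefore expected when part of the budget is spent on publishing an additional statistic. This observation gives neither a release of labels with an exact design matrix nor a lower bound on the required number of extra flips. Lower bounds for local protocols (Beimel et al., 2008) do not apply to a curator.

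**Our goals and contributions.** We optimize over all private mechanisms with a given design matrix. To our knowledge, the following results are new.

- We prove a finite-sample bound on the information matrix and attain it asymptotically. Each nearly tight privacy constraint removes one explicit matrix from the non-private information (Theorems 4.3 and 4.4).
- We locate the transition. Relative to $P_\varepsilon$, an additional $o(\sqrt n)$ expected flips bring no first-order gain, while any larger order than $\sqrt n$ permits full efficiency. At order $\sqrt n$, we find the exact minimax constant for prevalence estimation (Theorem 4.8).
- We construct efficient estimators and confidence intervals from a release that uses no knowledge of the model (Theorem 4.9).

**Paper organization.** Section 2 gives the definitions, and Section 3 introduces the model and a feedback mechanism. Section 4 states the results, Section 5 illustrates their size, and Section 6 concludes. Proofs are in the appendix.

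## 2. Preliminaries

Fix $\varepsilon>0$ and put
$$q=\frac1{1+e^\varepsilon},\qquad \kappa=1-2q,\qquad \omega=q(1-q).$$
The covariates $x_1,\dots,x_n\in\mathbb R^d$ are public. A mechanism is a kernel $Q(z\mid y)$ from true labels $y\in\{0,1\}^n$ to released labels $z\in\{0,1\}^n$. It may depend on the covariates.

**LabelDP.** We use the dataset-level definition of Ghazi et al. (2021), as do Zhang et al. (2025).

**Definition 2.1** (LabelDP). The mechanism $Q$ is $(\varepsilon,\delta)$-LabelDP if $Q(\mathcal C\mid y)\le e^\varepsilon Q(\mathcal C\mid y')+\delta$ for every event $\mathcal C$ and all $y,y'$ differing in one coordinate.

**RR mechanism.** We impose the design matrix on every dataset.

**Definition 2.2** (Design matrix). The mechanism $Q$ has design matrix $P=(p_{ab})$ if
$$Q(Z_i=b\mid y)=p_{y_ib}\qquad\text{for all }i,\ y,\ b.$$
Let $\mathcal Q_n(P,\delta)$ be the class of $(\varepsilon,\delta)$-LabelDP mechanisms with this property.

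Throughout, $\kappa_P=p_{00}+p_{11}-1>0$. The *slack* of the released label $b\in\{0,1\}$ is
$$s_b=e^\varepsilon p_{1-b,b}+\delta-p_{bb}.$$
The class $\mathcal Q_n(P,\delta)$ is nonempty exactly when $s_0,s_1\ge0$, in which case it contains independent RR. This is the feasible region of Zhang et al. (2025). Its corner $s_0=s_1=0$ is the matrix $P_{\varepsilon,\delta}$ with diagonal entries $(e^\varepsilon+\delta)/(e^\varepsilon+1)$, and $P_\varepsilon=P_{\varepsilon,0}$.

## 3. Methodology

### 3.1. Binary response models with dependent flips

The true labels $Y_i$ are independent with means $g_i=G(\beta^\top x_i)\in(0,1)$, where $G$ is differentiable. The non-private information per observation is
$$\mathbb I_n^{\rm np}=\frac1n\sum_i g_i(1-g_i)u_iu_i^\top,\qquad u_i=\frac{G'(\beta^\top x_i)}{g_i(1-g_i)}\,x_i.$$
Let $\mathbb I_n(Q)$ be the Fisher information of $Z$, divided by $n$. The score of $Z$ is the conditional expectation of the score of $Y$ (Louis, 1982). Hence, for $v\in\mathbb R^d$ and $a_i=v^\top u_i$,
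$$v^\top\{\mathbb I_n^{\rm np}-\mathbb I_n(Q)\}v=\frac1n\min_h\mathbb E\Big\{\sum_i a_iY_i-h(Z)\Big\}^2.\tag{1}$$

Under $P_\varepsilon$, the conditional means of $Y_i$ given $Z_i=1$ and $Z_i=0$ are
$$\mu_{i1}=\frac{e^\varepsilon g_i}{e^\varepsilon g_i+1-g_i},\qquad \mu_{i0}=\frac{g_i}{g_i+e^\varepsilon(1-g_i)}.$$
Define the *loss matrix* of label $b$ by
$$L_b(P)=\frac1n\sum_i\{g_ip_{1b}+(1-g_i)p_{0b}\}\,\mu_{ib}(1-\mu_{ib})\,u_iu_i^\top.$$

### 3.2. A feedback mechanism

We let each block of records cancel the randomization error of the preceding block. The idea comes from sigma-delta modulation (Inose & Yasuda, 1963), with the feedback protected by the Laplace mechanism (Dwork et al., 2006).

Choose an integer $K$ and $\eta>0$. Divide a cube containing the covariates into $K^d$ equal cells, and list the records cell by cell. Cut the list into $K^{d+1}$ consecutive blocks $B_j$ of size $m$ or $m+1$, where $m=\lfloor n/K^{d+1}\rfloor$. Put $R=K\sqrt m$, write $[\cdot]_R$ for clipping to $[-R,R]$, and set $M_0=0$. For $j=1,2,\dots$:

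1. For $i\in B_j$, independently release $Z_i\sim\mathrm{Bernoulli}(p_{y_i1}-M_{j-1}/|B_j|)$.
2. Compute $W_j=M_{j-1}+\sum_{i\in B_j}(Z_i-p_{y_i1})$ and $C_j=[W_j]_R-\mathbb E([W_j]_R\mid y,M_{j-1})$.
3. Obtain $M_j$ by adding Laplace noise of scale $1/\eta$ to $C_j$ and replacing a value beyond $\pm2R$ by $\pm(2R+1/\eta)$.

Since $|C_j|\le2R$, memorylessness of the exponential distribution gives
$$\mathbb E(M_j\mid C_j)=C_j,\qquad \operatorname{Var}(M_j\mid C_j)\le2/\eta^2.$$
Thus $M_j$ has mean zero given $y$ and the earlier blocks, and the design matrix is exactly $P$. For the tuning used below and large $n$, the probabilities in Step 1 lie in $(0,1)$.

## 4. Theoretical results

In asymptotic statements, $P=P_n$ and $\delta=\delta_n$ may vary, while $\varepsilon$, $d$ and $\beta$ are fixed.

**Assumption 4.1.** The covariates lie in a fixed cube, and $G:\mathbb R\to(0,1)$ is twice continuously differentiable.

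**Assumption 4.2.** Each $P_n$ is feasible. Its entries and $\kappa_{P_n}$ are bounded away from zero.

The first theorem needs neither assumption.

**Theorem 4.3** (Information bound). *Let $Q\in\mathcal Q_n(P,\delta)$ and $\mathcal L\subseteq\{0,1\}$. Put $\rho=n^{-1/2}+\sqrt n\sum_{b\in\mathcal L}(s_b+\delta)$. For an absolute constant $C$,*
$$\mathbb I_n(Q)\preceq\mathbb I_n^{\rm np}-\sum_{b\in\mathcal L}L_b(P)+C\rho\sqrt{\log(e+1/\rho)}\,\max_i\|u_i\|^2 I_d.$$
*Moreover, $\mathcal Q_n(P_\varepsilon,0)$ contains only independent RR.*

The last statement is elementary and may be folklore. The inequality shows how far its statistical consequence persists. Call label $b$ **locked** if $\sqrt n(s_b+\delta)\to0$, and **free** if $\sqrt n(s_b+\delta)\to\infty$.

**Theorem 4.4** (Optimal information). *Suppose Assumptions 4.1–4.2 hold and each label is locked or free. Put*
$$\mathbb I_n^*=\mathbb I_n^{\rm np}-\sum_{b\ \rm locked}L_b(P_n).$$
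*Every sequence $Q_n\in\mathcal Q_n(P_n,\delta_n)$ satisfies $\mathbb I_n(Q_n)\preceq\mathbb I_n^*+o(1)I_d$. One such sequence, depending on neither $G$ nor $\beta$, satisfies $\mathbb I_n(Q_n)=\mathbb I_n^*+o(1)$.*

This optimality holds in the Loewner order, so it is not tied to the trace criterion.

### 4.1. Optimal mechanism for $\varepsilon$-LabelDP

**Corollary 4.5.** *Under Assumption 4.1, let $\delta=0$ and let $P$ be any fixed feasible matrix. Then*
$$\mathbb I_n^*=\begin{cases}\mathbb I_n^{\rm np},&s_0,s_1>0,\\[2pt]
\mathbb I_n^{\rm np}-\dfrac{p_{bb}}{1-q}L_b(P_\varepsilon),&s_b=0<s_{1-b},\\[6pt]
\mathbb I_n^{\rm np}-L_0(P_\varepsilon)-L_1(P_\varepsilon),&P=P_\varepsilon.\end{cases}$$
*In the second case, $p_{bb}<1-q$. Hence $P_\varepsilon$ minimizes $\mathbb I_n^*$ over the feasible region.*

The best design matrix for independent flips is therefore the worst once dependence is allowed.

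### 4.2. Optimal mechanism for $(\varepsilon,\delta)$-LabelDP

**Corollary 4.6.** *Under Assumption 4.1, let $P_n=P_{\varepsilon,\delta_n}$ with $\sup_n\delta_n<1$. If $\sqrt n\delta_n\to0$, independent RR is asymptotically optimal in $\mathcal Q_n(P_n,\delta_n)$. If $\sqrt n\delta_n\to\infty$, this class attains $\mathbb I_n^{\rm np}+o(1)$.*

In the second regime, full efficiency requires no change to $\varepsilon$, $\delta$ or any individual's flip probability.

### 4.3. The critical window

Consider Warner's model, in which the $Y_i$ are i.i.d. $\mathrm{Bernoulli}(\theta)$. Fix $\theta_0\in(0,1)$ and put $\bar p=q+\kappa\theta_0$. Let $X=(X_0,X_1)$ have law $\gamma=N(0,\Sigma)$, where
$$\Sigma=\frac{\omega}{\kappa^2}\begin{pmatrix}\bar p-\omega&-\omega\\-\omega&1-\bar p-\omega\end{pmatrix}.$$
Since $\bar p(1-\bar p)-\omega=\kappa^2\theta_0(1-\theta_0)$, this matrix is positive definite. Its inverse $\Lambda$ has positive entries.

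For a quadrant $\Gamma_a=[a_0,\infty)\times[a_1,\infty)$, define
$$\mathsf c(a)=\Lambda\,\mathbb E(X\mid X\in\Gamma_a),\qquad \mathsf v(a)=\operatorname{Var}(X_0-X_1\mid X\in\Gamma_a).$$
For $\lambda\in(0,\infty)^2$, let
$$V(\lambda)=\inf\Big\{\sum_jw_j\mathsf v(a^j):\ \sum_jw_j\mathsf c(a^j)=\lambda\Big\},\tag{2}$$
where the infimum is over finite convex combinations. A set is *increasing* if it contains $\Gamma_a$ whenever it contains $a$.

**Lemma 4.7** (Quadrants are extremal). *The function $V$ is convex and nonincreasing in each coordinate. It tends to $\omega/\kappa^2$ as $\lambda\to0$, and*
$$0<V(\lambda)<\min\Big\{\frac{\omega}{\kappa^2},\ \frac{2}{\min(\lambda_0,\lambda_1)^2}\Big\}.$$
*For each $\lambda$ there is $\alpha\in[0,\infty)^2$ such that every nonempty increasing set $\mathcal D\subseteq\mathbb R^2$ satisfies*
$$\operatorname{Var}(X_0-X_1\mid X\in\mathcal D)+\alpha^\top\Lambda\,\mathbb E(X\mid X\in\mathcal D)\ge V(\lambda)+\alpha^\top\lambda.\tag{3}$$

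**Theorem 4.8** (Exact minimax constant). *Let $\lambda\in(0,\infty)^2$, and suppose that either*

*(a) $\delta_n=0$ and $\sqrt n\,s_b\to(1-q)\lambda_b$ for $b=0,1$; or*

*(b) $P_n=P_{\varepsilon,\delta_n}$, $\lambda_0=\lambda_1$, and $\sqrt n\,\delta_n\to(1-q)\lambda_0$.*

*Define*
$$\mathcal R_n(r)=\inf_{Q\in\mathcal Q_n(P_n,\delta_n)}\ \inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le r}n\,\mathbb E_\theta\{\hat\theta(Z)-\theta\}^2.$$
*Then*
$$\lim_{r\downarrow0}\liminf_n\mathcal R_n(r)=\lim_{r\downarrow0}\limsup_n\mathcal R_n(r)=\theta_0(1-\theta_0)+V(\lambda).$$

Independent RR has constant $\theta_0(1-\theta_0)+\omega/\kappa^2$, so the improvement is strict throughout the window.

The coordinates of $X$ represent the numbers of false released zeros and false released ones. In case (a), privacy allows the curator to tilt their posterior law only by an increasing function. Lemma 4.7 says that the best tilts are built from separate quotas on these two counts.

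### 4.4. Inference with privacy

Write $\tilde Y_i=(Z_i-p_{01})/\kappa_P$ for the debiased labels.

**Theorem 4.9** (Asymptotic normality). *Suppose Assumptions 4.1–4.2 hold and both labels are free. For suitable $K$ and $\eta$ and all large $n$, the feedback mechanism belongs to $\mathcal Q_n(P_n,\delta_n)$. For every continuous function $a$,*
$$\sup_y\mathbb E\Big[\Big\{\sum_i a(x_i)(\tilde Y_i-y_i)\Big\}^2\,\Big|\,y\Big]=o(n).\tag{4}$$
*If also $\mathbb I_n^{\rm np}(\beta_*)\to\mathbb I\succ0$ at the true parameter $\beta_*$, then the equation $\sum_i u_i(\beta)\{\tilde Y_i-g_i(\beta)\}=0$ has a consistent sequence of roots $\hat\beta$. Every such sequence satisfies*
$$\sqrt n(\hat\beta-\beta_*)\Rightarrow N(0,\mathbb I^{-1}).$$

Consequently, the intervals $\hat\beta_j\pm z_{1-\alpha/2}\{[\mathbb I_n^{\rm np}(\hat\beta)^{-1}]_{jj}/n\}^{1/2}$ have asymptotic coverage $1-\alpha$ and the non-private asymptotic length.

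## 5. Numerical illustration

The following figures evaluate the limiting formulas; no simulations were run.

In logistic regression at $\beta=0$, independent RR with $P_\varepsilon$ multiplies the asymptotic covariance by $\kappa^{-2}$. This factor is about $4.7$, $16.7$ and $401$ for $\varepsilon=1$, $0.5$ and $0.1$. Theorem 4.9 reduces it to $1$ with flip probability $q+n^{-1/2}\log n$.

In Warner's model with $\theta_0=1/2$ and $\varepsilon=1$, the non-private constant is $0.25$, and independent RR gives $1.17$. Taking $\lambda_0=\lambda_1=10$ in case (a) adds about $1.97\sqrt n$ expected flips and gives a constant below $0.27$.

## 6. Conclusion

At a fixed design matrix, a first-order loss of information is unavoidable only when a privacy constraint is tight to order $n^{-1/2}$. We have identified the loss on either side of this scale and, for prevalence estimation, within the two windows of Theorem 4.8.

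The mechanisms require a trusted curator and are not locally private. Their guarantees are asymptotic in fixed dimension, and Assumption 4.2 excludes matrices with zero entries. We have not determined the critical constant for general covariates, or whether one quadrant always suffices in (2).

## References

- Beimel, A., Nissim, K., and Omri, E. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.
- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- Esfandiari, H., Mirrokni, V., Syed, U., and Vassilvitskii, S. Label differential privacy via clustering. *AISTATS*, 2022.
- Ghazi, B., Golowich, N., Kumar, R., Manurangsi, P., and Zhang, C. Deep learning with label differential privacy. *NeurIPS*, 2021.
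- Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.
- Holohan, N., Leith, D. J., and Mason, O. Optimal differentially private mechanisms for randomised response. *IEEE Trans. Inf. Forensics Secur.*, 12, 2017.
- Inose, H. and Yasuda, Y. A unity bit coding method by negative feedback. *Proc. IEEE*, 51, 1963.
- Kairouz, P., Oh, S., and Viswanath, P. Extremal mechanisms for local differential privacy. *JMLR*, 17, 2016.
- Karlin, S. and Novikoff, A. Generalized convex inequalities. *Pacific J. Math.*, 13, 1963.
- Louis, T. A. Finding the observed information matrix when using the EM algorithm. *JRSS B*, 44, 1982.
- Smith, A. Privacy-preserving statistical estimation with optimal convergence rates. *STOC*, 2011.
- Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.
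- Wang, W., Ying, L., and Zhang, J. On the relation between identifiability, differential privacy, and mutual-information privacy. *IEEE Trans. Inf. Theory*, 62, 2016.
- Warner, S. L. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60, 1965.
- Zhang, C., Han, Y., Wang, Y., Yan, X., Kong, L., Li, T., and Jiang, B. Differentially private analysis for binary response models: Optimality, estimation, and inference. *ICML*, 2025.
- Zheng, Y., Seeam, S. R., Hu, Y., Zhang, R., and Zhang, Y. Locally differentially private frequency estimation via joint randomized response. *PoPETs*, 2025(3).

# Appendix

Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. We use two classical inequalities.

- Conditioning a Gaussian vector on a convex set of positive measure does not increase the variance of a linear functional (Brascamp & Lieb, 1976).
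- Bounded nondecreasing functions of independent real random variables have nonnegative covariance (Harris, 1960).

### Proof of Theorem 4.3

Let $y^{i\to b}$ denote $y$ with coordinate $i$ set to $b$, and put
$$D_i(z,y)=e^\varepsilon Q(z\mid y^{i\to1-z_i})-Q(z\mid y^{i\to z_i}).$$
Summing over $\{z:z_i=b\}$, the design matrix gives $\sum D_i=s_b-\delta$. Privacy gives $\sum D_i^-\le\delta$. Therefore
$$\sum_{z:z_i=b}D_i^+\le s_b,\qquad \sum_{z:z_i=b}D_i^-\le\delta.\tag{A.1}$$

If $s_0=s_1=\delta=0$, then $Q(z\mid y)=c(z)e^{-\varepsilon|z-y|_1}$ for some function $c$. The matrix $(e^{-\varepsilon|z-y|_1})$ is a tensor power of an invertible matrix. Normalization thus determines $c$ uniquely, so $Q$ is independent RR.

For the inequality, let $H(z,y)$ be any function that does not depend on $y_i$ when $z_i=b$. For such $z$, the expression
$$g_i(1-\mu_{ib})Q(z\mid y^{i\to1})-(1-g_i)\mu_{ib}Q(z\mid y^{i\to0})$$
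equals $D_i(z,y)$ times a constant of modulus at most one. Averaging over $Y_i$ and using (A.1) gives
$$\big|\mathbb E[\mathbf 1\{Z_i=b\}(Y_i-\mu_{ib})H]\big|\le(s_b+\delta)\|H\|_\infty.\tag{A.2}$$

We now use the method of Stein (1972). In (1), rescale so that $|a_i|\le1$, and define
$$\xi_i=\frac{a_i}{\sqrt n}\mathbf 1\{Z_i\in\mathcal L\}(Y_i-\mu_{iZ_i}),\qquad \sigma_i^2=\frac{a_i^2}{n}\mathbf 1\{Z_i\in\mathcal L\}\mu_{iZ_i}(1-\mu_{iZ_i}).$$
Put $\Psi=\sum_i\xi_i$ and $\sigma^2=\sum_i\sigma_i^2\le1/4$. Then $\mathbb E\sigma^2=\sum_{b\in\mathcal L}v^\top L_b(P)v$. For any predictor $h$,
$$n^{-1/2}\Big\{\sum_i a_iY_i-h(Z)\Big\}=\Psi-\Delta,$$
where $\Delta$ depends only on $Z$ and on those $Y_i$ with $Z_i\notin\mathcal L$.

For $M\ge1$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=2\chi(x/M)$. This function is even, convex, at most $x^2$, and equal to $x^2$ on $[-M,M]$. With $N$ standard normal, put
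$$f(x)=\int_0^1\mathbb E_N\,\phi'\big(tx+\sqrt{1-t^2}\,\sigma N-\Delta\big)\,dt.$$
Then $|f|\le4M$, $|f'|\le1$ and $|f''|\le C$. Gaussian integration by parts gives
$$xf(x)-\sigma^2f'(x)=\phi(x-\Delta)-\mathbb E_N\phi(\sigma N-\Delta).\tag{A.3}$$

Write $\Psi_i=\Psi-\xi_i$. Taylor expansion shows that
$$\Psi f(\Psi)-\sigma^2f'(\Psi)=\sum_i\big\{\xi_if(\Psi_i)+(\xi_i^2-\sigma_i^2)f'(\Psi_i)\big\}+O(n^{-1/2}).$$
Moreover, $\xi_i^2-\sigma_i^2=n^{-1/2}a_i(1-2\mu_{iZ_i})\xi_i$. When $Z_i\in\mathcal L$, neither $f$ nor $\Psi_i$ depends on $Y_i$. By (A.2), the last display therefore has expectation at most $CM\rho$ in modulus.

Symmetry and convexity give $\mathbb E_N\phi(\sigma N-\Delta)\ge\mathbb E_N\phi(\sigma N)\ge\sigma^2-Ce^{-M^2}$. Hence (A.3) yields
$$\mathbb E(\Psi-\Delta)^2\ge\mathbb E\sigma^2-C(M\rho+e^{-M^2}).$$
Take $M^2=\log(e+1/\rho)$ and apply (1). $\square$

### A privacy lemma

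**Lemma A.1.** *Let a transcript contain $Z$ and have positive densities $Q(o\mid y)$ with respect to a common measure. Suppose $Z$ has a feasible design matrix $P$ with positive entries. Suppose also that, whenever $y,y'$ differ only at $i$,*
$$\Big|\log\frac{Q(o\mid y)}{Q(o\mid y')}-\log\frac{p_{y_iz_i}}{p_{y_i'z_i}}\Big|\le\eta_{z_i},$$
*where $\eta_b\le\varepsilon$ and $2e^\varepsilon\sinh\eta_b\le s_b+\delta$. Then the transcript is $(\varepsilon,\delta)$-LabelDP.*

*Proof.* Put $b=y_i$ and $\varrho=1-e^\varepsilon Q(o\mid y')/Q(o\mid y)$. We must show that $\mathbb E_y\varrho^+\le\delta$. On $\{Z_i\ne b\}$ we have $\varrho\le0$, since $\kappa_P>0$ and $\eta_{1-b}\le\varepsilon$.

On $\{Z_i=b\}$, the variable $\varrho$ has integral $\delta-s_b$ and lies in an interval of length at most $s_b+\delta$. If it has constant sign there, then $\mathbb E_y\varrho^+=(\delta-s_b)^+\le\delta$. Otherwise $|\varrho|\le s_b+\delta$ there, and
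$$\mathbb E_y\varrho^+\le\tfrac12\{(s_b+\delta)+(\delta-s_b)\}=\delta.\qquad\square$$

Whenever a free label exists, we choose
$$\eta=n^{-1/4}\min_{b\ \rm free}(s_b+\delta)^{1/2},\qquad K\to\infty,\qquad K^{5d+3}=o(n\eta^2).\tag{A.4}$$
This is possible because $n\eta^2\to\infty$. Also $\eta\to0$, and $\eta=o(s_b+\delta)$ for each free $b$.

### Proof of Theorem 4.9

*Privacy.* By (A.4), $|M_j|/m\le(2R+1/\eta)/m=o(\eta)$. Fix the transcript $(Z,M_1,M_2,\dots)$ and change $y_i$ for some $i\in B_j$. Only the density factors of $Z_i$ and $M_j$ change.

The log ratio for $Z_i$ is within $o(\eta)$ of that for independent RR. The variable $W_j$ changes by at most $1$. Coupling the other released labels shows that its clipped expectation changes by at most $2$. The log ratio for $M_j$ is thus at most $3\eta$ in modulus, and Lemma A.1 applies.

*Accuracy.* Condition on $y$. Let $\bar a_j$ be the average of $a(x_i)$ over $B_j$, with $\bar a_j=0$ after the last block. For $i\in B_j$, put $e_i=Z_i-p_{y_i1}+M_{j-1}/|B_j|$. Then
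$$\sum_i a(x_i)(Z_i-p_{y_i1})=\sum_j\sum_{i\in B_j}\{a(x_i)-\bar a_{j+1}\}e_i+\sum_j\bar a_{j+1}(W_j-M_j).$$
Both terms are sums of martingale differences. For all but $2K^d$ indices $j$, the blocks $B_j$ and $B_{j+1}$ lie in one cell. The exceptional blocks contain $O(n/K)$ records, so uniform continuity makes the first variance $o(n)$.

For the second term,
$$\mathbb E(W_j-M_j)^2\le\mathbb EW_j^4/R^2+2/\eta^2=o(m),$$
so its variance is also $o(n)$. These bounds are uniform in $y$. Dividing by $\kappa_P^2$ proves (4).

*Normality.* Put $S(\beta)=n^{-1}\sum_iu_i(\beta)\{\tilde Y_i-g_i(\beta)\}$. By (4) and the central limit theorem, $\sqrt nS(\beta_*)\Rightarrow N(0,\mathbb I)$. The Jacobian of $S$ is
$$-\mathbb I_n^{\rm np}(\beta)+\frac1n\sum_i\nabla u_i(\beta)\{\tilde Y_i-g_i(\beta)\}.$$
At $\beta_*$ it converges to $-\mathbb I$ in probability, again by (4). It is equicontinuous near $\beta_*$, since the $\tilde Y_i$ are bounded. With probability tending to one, $\beta\mapsto\beta+\mathbb I^{-1}S(\beta)$ is therefore a contraction of a small ball about $\beta_*$. This gives a consistent root, and Taylor expansion gives the limit law of any consistent root. $\square$

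### Proof of Theorem 4.4 and its corollaries

Theorem 4.3 gives the upper bound. If both labels are free, attainment follows from (1) and (4). For a locked label $c$, we have $\mathbb E(Y_i\mid Z_i=c)-\mu_{ic}\to0$ uniformly. Hence independent RR attains the bound when both labels are locked.

Suppose now that $b$ is free and $c=1-b$ is locked. Use (A.4) and the cells of Section 3.2. Reserve disjoint blocks $B_0,\dots,B_{K^d}$, each of size $m=\lfloor n/K^{d+1}\rfloor$. They contain $o(n)$ records. Release all other labels by independent RR.

For cell $j\ge1$, sum over its unreserved records to obtain
$$W_j=\sum_i\Big(\frac{\mathbf 1\{Z_i=b\}}{p_{y_ib}}-1\Big).$$
With $R=K^{d+1}\sqrt n$, put $M_j=[W_j+\mathrm{Lap}(1/\eta)]_R$ and $M_0=R$. Draw an independent fair sign $\varsigma$. For $i\in B_j$, independently release $Z_i=c$ with probability
$$p_{y_ic}(1+\varsigma\eta M_j/R).$$

Averaging over $\varsigma$ gives design matrix exactly $P$. If $Z_i=c$, changing $y_i$ changes no $W_j$, and any factor $1+\varsigma\eta M_j/R$ cancels from the likelihood ratio. Lemma A.1 thus applies to $(Z,M,\varsigma)$ with $\eta_c=0$ and $\eta_b=O(\eta)$.

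It remains to construct a predictor in (1), which may depend on $\beta$. Given $(M,\varsigma)$, the statistic
$$U_j=\frac R\eta\Big(\frac{\#\{i\in B_j:Z_i=c\}}{\sum_{i\in B_j}\mathbb P(Z_i=c)}-1\Big)$$
has mean $\varsigma M_j$ and variance $O(R^2/(\eta^2m))$. In particular, $\mathbb P(\operatorname{sign}U_0\ne\varsigma)=O(1/(\eta^2m))$. Therefore $\hat W_j=\operatorname{sign}(U_0)[U_j]_R$ satisfies
$$\mathbb E(\hat W_j-W_j)^2=O\Big(\frac{R^2}{\eta^2m}+\frac1{\eta^2}+\frac{n^2}{R^2}\Big)=o(n/K^{2d}).\tag{A.5}$$

For unreserved records, put $r_i=Y_i-\mathbb E(Y_i\mid Z_i)$. Let $j(i)$ be the cell of $i$, and let $\bar a_j$ be the average of $a_i$ over cell $j$, or zero if the cell is empty. Up to a function of $Z$, the unreserved part of $\sum_i a_iY_i$ is
$$\sum_i a_i\mathbf 1\{Z_i=c\}r_i+\sum_i(a_i-\bar a_{j(i)})\mathbf 1\{Z_i=b\}r_i+\sum_j\frac{\bar a_jW_j}{1/p_{1b}-1/p_{0b}}.$$
The first term has second moment $nv^\top L_c(P)v+o(n)$. The second has second moment $o(n)$ by uniform continuity. By (A.5), the third is predictable with mean squared error $o(n)$. Predicting each reserved label by $g_i$ also gives mean squared error $o(n)$. The triangle inequality in $L^2$ and (1) prove attainment.

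For Corollary 4.5, if $s_b=\delta=0$, then column $b$ of $P$ is $t=p_{bb}/(1-q)$ times column $b$ of $P_\varepsilon$. Thus $L_b(P)=tL_b(P_\varepsilon)$ and $s_{1-b}=(e^\varepsilon-1)(1-t)$. Corollary 4.6 is the case $s_0=s_1=0$. $\square$

### Proof of Lemma 4.7

We write $\gamma$ also for the Gaussian density, and put $\mathbf 1=(1,1)^\top$.

*Step 1: a supporting plane.* Integration by parts shows that $\mathsf c_b(a)$ is the integral of $\gamma$ along the side $x_b=a_b$ of $\Gamma_a$, divided by $\gamma(\Gamma_a)$. It is therefore positive. Both $\mathsf c$ and $\mathsf v$ extend continuously to $[-\infty,\infty)^2$. On this set, $0<\mathsf v\le\omega/\kappa^2$ by Brascamp–Lieb, and $\mathsf c$ vanishes only at $(-\infty,-\infty)$.

For $a=\Sigma u$ with $u\ge0$, the conditional density of $X-a$ is proportional to $e^{-u^\top x-x^\top\Lambda x/2}$ on $[0,\infty)^2$. Given one coordinate, the other is stochastically smaller than a fixed half-normal variable. Hence $\mathsf c(\Sigma u)=u+O(1)$.

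It follows that $t\,\mathsf c(\Sigma u/t)\to u$ as $t\downarrow0$. The convex hull of $\mathsf c(\mathbb R^2)$ thus has closure $[0,\infty)^2$, and so equals $(0,\infty)^2$. Consequently $V$ is bounded and convex on $(0,\infty)^2$, and hence nonincreasing. A subgradient $-\alpha$ at $\lambda$ has $\alpha\ge0$, and gives (3) for quadrants.

*Step 2: a rectangle inequality.* For any $m\in\mathbb R$, put
$$\ell(x)=(x_0-x_1-m)^2+\alpha^\top\Lambda x-V(\lambda)-\alpha^\top\lambda.$$
By Step 1, $\int_{\Gamma_a}\ell\,d\gamma\ge0$ for every $a$. Also $\ell(x)=\psi(x_0-x_1)+t(x_0+x_1)$, with $\psi$ convex and $t\ge0$.

Let $\Pi=[l_0,r_0]\times[l_1,r_1]$ have nonempty interior. Let $\gamma_\Pi$ be the law $\gamma$ conditioned on $\Pi$, and let $\gamma_b$ be the normalized density $\gamma$ on the side $x_b=r_b$. We claim that some mixture $\nu=w\gamma_0+(1-w)\gamma_1$ satisfies
$$\int\ell\,d\gamma_\Pi\le\int\ell\,d\nu.\tag{A.6}$$

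Under $\gamma_\Pi$,
$$\frac{d}{da}\mathbb E(X_1\mid X_0=a)=-\Lambda_{01}\operatorname{Var}(X_1\mid X_0=a)\in[-\Lambda_{01}/\Lambda_{11},0].$$
The mean of $\gamma_0$ minus that of $\gamma_\Pi$ is therefore $d_0(1,-k_0)$, with $d_0>0$ and $0\le k_0\le\Lambda_{01}/\Lambda_{11}$. Similarly, the difference for $\gamma_1$ is $d_1(-k_1,1)$, with $d_1>0$ and $0\le k_1\le\Lambda_{01}/\Lambda_{00}$. In particular, $k_0k_1<1$.

Choose $w$ so that $wd_0(1+k_0)=(1-w)d_1(1+k_1)$. The mean of $\nu$ then exceeds that of $\gamma_\Pi$ by a positive multiple of $(1-k_0k_1)\mathbf 1$. Thus $X_0+X_1$ has larger mean under $\nu$, while $X_0-X_1$ has the same mean.

To compare the expectations of $\psi$, let $x(s)$ be the point on the top or right side with $x_0-x_1=s$. Put $s^*=r_0-r_1$. On each side of $s^*$, the density of $X_0-X_1$ under $\gamma_\Pi$, divided by its density under $\nu$, is a constant multiple of
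$$\int_0^{\min_b\{x_b(s)-l_b\}}\exp\Big\{u\,\mathbf 1^\top\Lambda x(s)-\frac{u^2}{2}\mathbf 1^\top\Lambda\mathbf 1\Big\}\,du.$$
Both coordinates of $x(s)$ are nondecreasing before $s^*$ and nonincreasing after it. The same holds for this ratio. The set where the ratio exceeds one is therefore an interval, up to a null set.

We finish with the crossing argument of Karlin & Novikoff (1963). If the interval is null, the densities coincide. Otherwise, subtract from $\psi$ the affine function that agrees with it at the endpoints. The result is nonpositive inside the interval and nonnegative outside. Since the two laws have equal mass and mean, $\psi$ has no larger expectation under $\gamma_\Pi$ than under $\nu$. This proves (A.6).

*Step 3: removing corners.* Suppose an increasing set has $\int_{\mathcal D}\ell\,d\gamma<0$. Its boundary is null, and its interior is a countable union of quadrants. We may therefore take it to be a union of $J$ quadrants with corners in $[-M,\infty)^2$.

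Minimize the integral over all $J$-tuples of corners in the compact set $[-M,\infty]^2$, allowing empty quadrants. The minimum exists and is negative. Choose a minimizer with the fewest nonempty quadrants. By Step 1, there are at least two.

Order its corners with first coordinates strictly increasing and second coordinates strictly decreasing. Call the first two $a,a'$, and put $\Pi=[a_0,a_0']\times[a_1',a_1]$. Both $a_0'$ and $a_1$ exceed $-M$. Differentiating in these two coordinates shows that $\ell\gamma$ integrates to zero along the right side and along the top side of $\Pi$.

By (A.6), $\int_\Pi\ell\,d\gamma\le0$. Adding $\Pi$ merges the first two quadrants into one without increasing the integral, a contradiction. Thus
$$\int_{\mathcal D}\ell\,d\gamma\ge0\quad\text{for every increasing }\mathcal D.\tag{A.7}$$
Taking $m=\mathbb E(X_0-X_1\mid X\in\mathcal D)$ gives (3).

*Step 4: the bounds.* Since $a\le\Sigma\mathsf c(a)$ coordinatewise, corners of bounded cost form a relatively compact subset of $[-\infty,\infty)^2$. Step 1 and Markov's inequality for the weights in (2) now give $V>0$, and $V(\lambda)\to\omega/\kappa^2$ as $\lambda\to0$.

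Put $\lambda_*=\min(\lambda_0,\lambda_1)$, and tilt $\gamma$ by the nondecreasing function
$$\exp\{\lambda^\top x-\lambda_*|(1,-1)(x-\Sigma\lambda)|\}.$$
The tilted law is symmetric about $\Sigma\lambda$. Applying (A.7) to the level sets of the tilt bounds $V(\lambda)$ by the variance of the density proportional to $e^{-\kappa^2s^2/(2\omega)}e^{-\lambda_*|s|}$. Each factor strictly decreases in $|s|$, so this variance is below both $\omega/\kappa^2$ and $2/\lambda_*^2$. $\square$

### Proof of Theorem 4.8

Upper signs refer to case (a), and lower signs to case (b). Put
$$k=\sum_iY_i,\qquad T=\sum_iZ_i,\qquad A_b=\#\{i:Z_i=b,\ Y_i\ne b\},$$
so that $k=T+A_0-A_1$.

**Lower bound.** Take any sequence of admissible mechanisms. Give $\theta$ the uniform prior on $[\theta_0-n^{-1/4},\theta_0+n^{-1/4}]$. For each fixed $r$, the Bayes risk eventually bounds the maximal risk from below.

Let $\mathbb P^\circ$ denote the joint law under independent RR with $P_\varepsilon$. Under $\mathbb P^\circ$, given $(\theta,Z)$, the $A_b$ are independent $\mathrm{Bin}(n_b,\varphi_b(\theta))$ variables, where $n_1=T$, $n_0=n-T$, and
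$$\varphi_0(\theta)=\frac{q\theta}{1-q-\kappa\theta},\qquad \varphi_1(\theta)=\frac{q(1-\theta)}{q+\kappa\theta}.$$
Define
$$\bar\theta=\frac{T/n-q}{\kappa},\qquad \zeta=\pm\sqrt n(\theta-\bar\theta),\qquad \xi_b=\pm\frac{A_b-n_b\varphi_b(\theta)}{\sqrt n}.$$

*Step 1: the posterior is a monotone tilt.* Given $Z=z$, the law of $(\theta,A)$ has density proportional to $f_z(A)$ with respect to $\mathbb P^\circ(\cdot\mid z)$. Here $f_z(A)$ is the average of $e^{\varepsilon|z-y|_1}Q(z\mid y)$ over all $y$ with error counts $A$.

By (A.1), $\pm D_i\ge0$. Coupling uniformly chosen error sets by inclusion shows that $f_z$ is nondecreasing in $\pm A$. Draw an independent uniform variable $U$, and reveal the level set $\mathcal D=\{f_Z\ge Uf_Z(A)\}$ to the statistician. Given $(Z,\mathcal D)$, the posterior is $\mathbb P^\circ(\cdot\mid Z)$ conditioned on $A\in\mathcal D$.

Harris's inequality, applied given $\theta$ as well, yields
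$$\mathbb E(\xi_b\mid Z,\mathcal D)\ge0,\qquad \mathbb E\xi_b^-\le\tfrac12.\tag{A.8}$$
The design matrix gives
$$\mathbb E(\xi_b\mid\theta)=\pm\sqrt n\,\frac{q\theta(1-\theta)}{\mathbb P^\circ(Z_1=b\mid\theta)}\,(s_b-\delta).$$
Therefore
$$\mathbb E\xi_b\to\sigma_b^2\lambda_b,\qquad \sigma_0^2=\frac{\omega\theta_0(1-\theta_0)}{1-\bar p},\qquad \sigma_1^2=\frac{\omega\theta_0(1-\theta_0)}{\bar p}.\tag{A.9}$$

*Step 2: tightness.* Equations (A.8)–(A.9) show that $\xi$ is tight. So is $\zeta$, because
$$\pm\frac{k-n\theta}{\sqrt n}=\xi_0-\xi_1-\kappa\{1-\varphi_0(\theta)-\varphi_1(\theta)\}\zeta,$$
and the coefficient of $\zeta$ is bounded away from zero.

Call $z$ *good* if $|\bar\theta-\theta_0|\le n^{-1/4}-n^{-1/3}$. Then $Z$ is good with probability tending to one. On that event, the variables
$$X_b=\pm\frac{A_b-n_b\varphi_b(\bar\theta)}{\sqrt n}$$
are tight.

Express $\mathcal D$ in these coordinates, and replace it by the increasing subset of the plane that it generates. It contains $\Gamma_X$. Hence the events $\mathcal G_t=\{Z\text{ good},\ \gamma(\mathcal D)\ge t\}$ satisfy
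$$\lim_{t\downarrow0}\liminf_n\mathbb P(\mathcal G_t)=1.\tag{A.10}$$

*Step 3: the Gaussian limit.* Under $\mathbb P^\circ(\cdot\mid z)$ with $z$ good, the density of $\zeta$ is proportional to
$$\exp\{-n\,\mathrm{KL}(T/n\,\|\,T/n\pm\kappa\zeta/\sqrt n)\}$$
on an interval containing $[-n^{1/6},n^{1/6}]$. Here KL is the Bernoulli divergence. Pinsker's inequality bounds this expression by $e^{-2\kappa^2\zeta^2}$.

Dominated convergence and the binomial central limit theorem apply along every sequence of good $z$. They show that $(\zeta,\xi_0,\xi_1)$ converges, with bounded fourth moments, to independent centered normals with variances $\bar p(1-\bar p)/\kappa^2$, $\sigma_0^2$ and $\sigma_1^2$. Differentiating $\varphi_b$ gives the limiting relations
$$X_0=\xi_0+\frac{\omega}{1-\bar p}\,\zeta,\qquad X_1=\xi_1-\frac{\omega}{\bar p}\,\zeta.$$
Computing covariances in this limit gives:

- $X\sim N(0,\Sigma)$;
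- $\mathbb E(\xi_b\mid X)=\sigma_b^2(\Lambda X)_b$;
- $\zeta-(X_0-X_1)$ is independent of $X$, with variance $\theta_0(1-\theta_0)$.

Moments of order at most two, restricted to $\{X\in\mathcal D\}$, converge uniformly over increasing sets. Indeed, the fourth moments control the complement of a large square. Within that square, the boundary of an increasing set meets only $O(1/h)$ cells of a grid of mesh $h$, of total area $O(h)$.

It follows from (3) that, uniformly on $\mathcal G_t$,
$$\operatorname{Var}(\zeta\mid Z,\mathcal D)+\sum_b\frac{\alpha_b}{\sigma_b^2}\mathbb E(\xi_b\mid Z,\mathcal D)\ge\theta_0(1-\theta_0)+V(\lambda)+\alpha^\top\lambda-o(1).$$
By (A.8), the left side is nonnegative off $\mathcal G_t$. Take expectations and use (A.9)–(A.10). Since $n\mathbb E(\hat\theta-\theta)^2\ge\mathbb E\operatorname{Var}(\zeta\mid Z,\mathcal D)$, the lower bound follows.

**Upper bound.** Fix $\tau>0$, and choose a combination $(w_j,a^j)_{j=1}^J$ in (2) with value at most $V(\lambda)+\tau$. Put
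$$m_j=\mathbb E(X_0-X_1\mid X\in\Gamma_{a^j})-(1,-1)\Sigma\lambda,$$
so that $\sum_jw_jm_j=0$. We will choose positive constants $t$, $h$ and $r$ small, in that order, and then take $n$ large.

*Step 1: smooth tilts.* Let $f_j$ be $\mathbf 1_{\Gamma_{a^j}}/\gamma(\Gamma_{a^j})$ convolved with a smooth probability density supported in the ball of radius $h$ about zero. Set
$$H_j(x)=f_j(x+\Sigma\lambda)\,e^{-\lambda^\top x-\lambda^\top\Sigma\lambda/2}.$$
This is a nonnegative Schwartz function, and $(\partial_b+\lambda_b)H_j\ge0$. As $h\to0$, the mass and moments of $H_j\gamma$ converge to those of the law of $X-\Sigma\lambda$ given $X\in\Gamma_{a^j}$.

*Step 2: discrete coordinates.* Let $Q^{\rm ind}$ be independent RR with design $P_n$. Write $\mathbb E_k$ for its expectation on a dataset with $k$ ones. Define
$$\Xi=\pm\frac1{\sqrt n}\begin{pmatrix}p_{11}&p_{10}\\p_{01}&p_{00}\end{pmatrix}^{-1}\begin{pmatrix}A_0-kp_{10}\\A_1-(n-k)p_{01}\end{pmatrix}.$$
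At fixed $z$, changing $y_i$ from $z_i=b$ to $1-b$ moves $\Xi$ by exactly $\pm e_b/\sqrt n$, where $e_0,e_1$ are the coordinate vectors. Under $\mathbb E_k$, the vector $\Xi$ is a sum of independent centered vectors of size $O(n^{-1/2})$.

Let $j(z)\in\{1,\dots,J\}$ be the residue of $T$ modulo $J$. This residue will identify the quadrant in use. Every Schwartz function $\psi$ satisfies:

1. $\mathbb E_k\psi(\Xi)\to\int\psi\,d\gamma$ when $n\to\infty$ and $k/n\to\theta_0$.
2. $\mathbb E_{k+1}\psi(\Xi)-\mathbb E_k\psi(\Xi)=O(1/n)$, uniformly in $k$.
3. $J\,\mathbb E_k[\psi(\Xi);\,j(Z)=j]=\mathbb E_k\psi(\Xi)+O(1/n)$, uniformly in $k$.

The first fact is the central limit theorem. The second follows by replacing one centered summand and expanding to second order.

For the third, expand the indicator in $J$th roots of unity and apply Fourier inversion to $\psi$. At frequencies of norm at most $n^{1/4}$, each nontrivial root gives a product of $n$ Bernoulli characteristic functions with moduli bounded away from one. Higher frequencies contribute $O(1/n)$, because $\hat\psi$ decays rapidly.

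*Step 3: exact marginals.* With $\bar x=(1,x_0,x_1)^\top$, put
$$F_k(x,j)=t+(1-t)Jw_jH_j(x)+c_k^\top\bar x\,e^{-|x|^2}.$$
For $|k/n-\theta_0|\le3r$, choose $c_k\in\mathbb R^3$ to solve
$$\mathbb E_k\big[F_k(\Xi,j(Z))\,\bar\Xi\big]=(1,0,0)^\top.\tag{A.11}$$
The matrix of this linear system is close to the positive definite matrix $\int\bar x\bar x^\top e^{-|x|^2}d\gamma$. Facts 1 and 3, together with the constraint in (2), make $\sup_k|c_k|$ arbitrarily small. Facts 2 and 3 give $c_{k+1}-c_k=O(1/n)$.

Set
$$\tilde F_k=1+\chi\Big(\frac{k/n-\theta_0}{r}\Big)(F_k-1),$$
interpreted as $1$ where the cutoff vanishes. It satisfies (A.11) for every $k$. It and its first two derivatives are uniformly bounded, and
$$\tilde F_k\ge t/2,\qquad(\partial_b+\lambda_b)\tilde F_k\ge t\lambda_b/2,\qquad\|\tilde F_{k+1}-\tilde F_k\|_\infty=O(1/n).$$

Define
$$Q(z\mid y)=Q^{\rm ind}(z\mid y)\,\tilde F_k(\Xi,j(z)).$$
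By (A.11), this is a probability kernel with $\mathbb E(A_0\mid y)=kp_{10}$ and $\mathbb E(A_1\mid y)=(n-k)p_{01}$. Records with the same true label are exchangeable under $Q$. Its design matrix is therefore exactly $P_n$.

*Step 4: privacy.* Let $y,y'$ differ only at $i$, with $y_i=z_i=b$. Since $e^\varepsilon p_{1-b,b}/p_{bb}=1+(s_b-\delta)/p_{bb}$, Taylor expansion gives, uniformly,
$$\frac{e^\varepsilon Q(z\mid y')}{Q(z\mid y)}=1\pm\frac1{\sqrt n}\Big\{\frac{(\partial_b+\lambda_b)\tilde F_k}{\tilde F_k}+o(1)\Big\}.$$
The expression in braces is bounded above and bounded away from zero. Exchanging $y$ and $y'$ shows that $Q(z\mid y)\le Q(z\mid y')$ when $z_i\ne y_i$.

In case (a), we obtain $Q(z\mid y)\le e^\varepsilon Q(z\mid y')$ for every $z$. In case (b), the difference $Q(z\mid y)-e^\varepsilon Q(z\mid y')$ is positive exactly when $z_i=y_i$. Its sum over that set is $p_{bb}-e^\varepsilon p_{1-b,b}=\delta$. Thus $Q\in\mathcal Q_n(P_n,\delta_n)$ in both cases.

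*Step 5: risk.* Take
$$\hat\theta=\frac{T/n-p_{01}}{\kappa_P}\pm\frac{m_{j(Z)}}{\sqrt n}.$$
Then $\sqrt n(\hat\theta-k/n)=\mp(\Xi_0-\Xi_1-m_{j(Z)})$. For $|k/n-\theta_0|\le r$, Step 1 and facts 1 and 3 show that this variable has conditional mean at most $\tau$ in modulus, and conditional second moment at most $V(\lambda)+2\tau$.

For all other $k$, its conditional second moment is uniformly bounded. Those $k$ have exponentially small probability when $|\theta-\theta_0|\le r/2$. Uniformly over these $\theta$,
$$n\,\mathbb E_\theta(\hat\theta-\theta)^2\le\theta(1-\theta)+V(\lambda)+3\tau+o(1).$$
Letting $r\downarrow0$ and then $\tau\downarrow0$ completes the proof. $\square$
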